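\documentclass[10pt,twocolumn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.75in,columnsep=0.3in]{geometry}
\usepackage{hyperref}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\am}[1]{\langle #1\rangle}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1~~}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short convergence proof for reweighted message passing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Sequential Reweighted Message Passing} (SRMP) is a block-coordinate ascent method for MAP estimation that extends TRW-S to higher-order graphical models. Kolmogorov's convergence theorem says that its lower bound stops growing exactly at $J$-consistent reparameterizations, and that every limit point is $J$-consistent. We give a short, self-contained proof. The main obstacle is that SRMP uses zero weights. We handle them with one minimal-counterexample argument, which rests on the fact that the weights of an update sum to one. The proof applies to every order of the factors.
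\end{abstract}

\section{Introduction}
MAP inference in a graphical model asks for the minimum of a sum of terms, each depending on a few discrete variables. Message passing algorithms bound this minimum from below, and improve the bound by moving costs between the terms. Examples are {\em Min-Sum Diffusion} (MSD)~\cite{Werner07,Werner10}, TRW-S~\cite{TRWS}, and SRMP~\cite{SRMP}, which generalizes TRW-S to terms of any order.

These algorithms can stop short of the best bound. The main theorem of~\cite{SRMP} says where SRMP stops: at vectors satisfying a form of arc consistency called {\em $J$-consistency}.

The hard direction is to show that a vector is $J$-consistent if the bound never grows from it. When all weights are positive this is easy, because the sets of minimizers of the terms can only shrink. SRMP, however, sets many weights to zero, and then these sets can also grow. The proof in~\cite{SRMP} therefore maintains auxiliary relations on factors and on edges, together with lock variables, and verifies five invariants linking them.

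We show that this bookkeeping can be dropped. We treat the updated factor in the same way as its parents, and look only at the minimizers that survive each update. These sets shrink whatever the size of the weights. In a shortest counterexample every offending factor has weight zero. Some factor in the same update has positive weight, and it forces all the others to shrink with it. This argument (Lemma~\ref{lemma:nested}) and a description of a single update (Lemma~\ref{lemma:update}) are the only two lemmas of the proof.

\myparagraph{Related work}
The closest work is~\cite{SRMP} itself.\footnote{Statement numbers refer to the arXiv version of~\cite{SRMP}.} We keep its overall plan of tracking shrinking sets, and the continuity argument for limit points, which goes back to~\cite{TRWS}. Our Lemma~\ref{lemma:update} is a symmetric form of its Lemma~8. Our Proposition~\ref{prop:skip} is its Proposition~3, with essentially the same proof. Our condition (L) weakens its restrictions R1 and R2. The new step is Lemma~\ref{lemma:nested}, which replaces its Lemma~9. We also avoid its use of LP duality in the easy direction, since that direction follows from Lemma~\ref{lemma:update}.

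Schlesinger and Antoniuk~\cite{SA} proved that MSD approaches the set of arc consistent vectors. Savchynskyy~\cite[Section~8.4]{Book} turned their proof into a general scheme and applied it to diffusion and TRW-S in pairwise models. Swoboda et al.~\cite{Swoboda} proved the easy direction for a wider class of dual ascent methods.

Werner, Pr\r{u}\v{s}a and Dlask~\cite{WPD} obtained analogues of the whole theorem for general convex problems, provided that each step lands in the relative interior of the set of block optimizers. An update with a zero weight can land on the boundary of that set, so their result does not apply to SRMP as it stands. The link between block-coordinate steps and constraint propagation is developed in~\cite{Dlask}. Vor\'a\v{c}ek and Werner~\cite{VW} proved that the iterates of MSD and of max-marginal averaging converge to a fixed point. This is a stronger conclusion, but for different updates.

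\section{Background and notation}
We use the setting of~\cite{Werner10,SRMP}. Each node $v$ of a finite set $V$ has a finite non-empty label set $\calX_v$, and $\calX_\alpha$ is the set of labelings of $\alpha\subseteq V$. We are given a family $\calF$ of non-empty subsets of $V$, called {\em factors}, and real costs $\bar\theta_\alpha(x_\alpha)$. The objective is
\[
f(x\mid\bar\theta)=\sum_{\alpha\in\calF}\bar\theta_\alpha(x_\alpha).
\]
We also fix a set $J$ of {\em edges} $(\alpha,\beta)$, where $\alpha,\beta\in\calF$ and $\beta\subsetneq\alpha$. We call $\alpha$ a {\em parent} of $\beta$ and $\beta$ a {\em child} of $\alpha$. The edges entering $\beta$ form the set $I_\beta$.

If $\beta\subseteq\alpha$ and $x_\alpha,x_\beta$ occur in one formula, then $x_\beta$ is the restriction of $x_\alpha$; we also write $x_\alpha\sim x_\beta$. The projection of $\calR\subseteq\calX_\alpha$ is $\pi_\beta(\calR)=\{x_\beta\mid x_\alpha\in\calR\}$. The set of minimizers of a function $g$ is denoted by $\am{g}$.

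\myparagraph{Reparameterization and lower bound}
Messages $m_{\alpha\beta}:\calX_\beta\to\mathbb R$ on the edges define a vector $\theta=\bar\theta[m]$, where $\theta_\beta(x_\beta)$ equals
\[
\bar\theta_\beta(x_\beta)+\sum_{(\alpha,\beta)\in J}m_{\alpha\beta}(x_\beta)-\sum_{(\beta,\gamma)\in J}m_{\beta\gamma}(x_\gamma).
\]
The messages cancel in the objective, so $f(\cdot\mid\theta)=f(\cdot\mid\bar\theta)$. The minimum of $f$ is therefore at least
\[
\Phi(\theta)=\sum_{\alpha\in\calF}\min\theta_\alpha .
\]

\section{Block-coordinate ascent}
Let $\calS$ be the set of factors that have a parent. For $\beta\in\calS$, let $N_\beta$ consist of the parents of $\beta$ {\em and $\beta$ itself}. An {\em update at $\beta$} is specified by a probability distribution $\omega$ on $N_\beta$, whose values we call {\em weights}. It computes
\[
\delta_\alpha(x_\beta)=\min_{x_\alpha\sim x_\beta}\theta_\alpha(x_\alpha),\qquad
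h=\sum_{\alpha\in N_\beta}\delta_\alpha ,
\]
and replaces $\theta_\alpha$, for each $\alpha\in N_\beta$, with
\begin{equation}\label{eq:update}
\theta'_\alpha(x_\alpha)=\big[\theta_\alpha(x_\alpha)-\delta_\alpha(x_\beta)\big]+\omega_\alpha h(x_\beta).
\end{equation}
We say that the update {\em touches} the factors in $N_\beta$; the others keep their vectors. For $\alpha=\beta$ we have $\delta_\beta=\theta_\beta$ and $\theta'_\beta=\omega_\beta h$. This is the {\em Anisotropic MSD} step ${\tt AMSD}(\beta,I_\beta,\omega)$ of~\cite{SRMP}. It amounts to adding $\delta_\alpha-\omega_\alpha h$ to $m_{\alpha\beta}$ for each parent $\alpha$.

With an update we associate the sets
\begin{equation}\label{eq:ZK}
\begin{aligned}
Z&=\bigcap_{\alpha\in N_\beta}\pi_\beta(\am{\theta_\alpha}),\\
K_\alpha&=\{x_\alpha\in\am{\theta_\alpha}\mid x_\beta\in Z\}\qquad(\alpha\in N_\beta).
\end{aligned}
\end{equation}
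Thus $K_\alpha$ consists of the minimizers that survive one step of arc consistency at $\beta$. By definition,
\begin{equation}\label{eq:proj}
\pi_\beta(K_\alpha)=Z=K_\beta\qquad(\alpha\in N_\beta).
\end{equation}

\begin{lemma}\label{lemma:update}
We have $\Phi(\theta')\ge\Phi(\theta)$, with equality if and only if $Z\ne\varnothing$. In the case of equality, each $\alpha\in N_\beta$ satisfies
\begin{align}
K_\alpha&=\{x_\alpha\in\am{\theta'_\alpha}\mid x_\beta\in Z\},\label{eq:any}\\
K_\alpha&=\am{\theta'_\alpha}\qquad\text{if }\omega_\alpha>0.\label{eq:pos}
\end{align}
\end{lemma}
\begin{proof}
The bracket in~\eqref{eq:update} is non-negative, and for each $x_\beta$ it vanishes at some $x_\alpha\sim x_\beta$. Hence $\min\theta'_\alpha=\omega_\alpha\min h$, and $\am{\theta'_\alpha}$ consists of those zeros of the bracket for which $x_\beta\in\am{\omega_\alpha h}$. Summing over $N_\beta$ gives
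\[
\Phi(\theta')-\Phi(\theta)=\min h-\sum_{\alpha\in N_\beta}\min\delta_\alpha\ge0 .
\]
Equality means that the $\delta_\alpha$ have a common minimizer. Since $\am{\delta_\alpha}=\pi_\beta(\am{\theta_\alpha})$, their common minimizers form the set $Z$.

If $Z\ne\varnothing$, then $\am{\omega_\alpha h}$ equals $Z$ for $\omega_\alpha>0$ and $\calX_\beta$ for $\omega_\alpha=0$. For $x_\beta\in Z$ we have $\delta_\alpha(x_\beta)=\min\theta_\alpha$, so the zeros of the bracket with $x_\beta\in Z$ form the set $K_\alpha$. This gives~\eqref{eq:any} and~\eqref{eq:pos}.
\end{proof}

\section{Sequential Reweighted Message Passing}
We now recall the algorithm. As in~\cite{SRMP}, no factor has exactly one child, and $\preceq$ is an arbitrary total order on $\calS$. SRMP alternates forward and backward {\em passes}, which visit the factors of $\calS$ in increasing and decreasing order respectively.

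Let $C_\alpha=\{\beta\in\calS\mid\alpha\in N_\beta\}$ be the set of factors whose updates touch $\alpha$. It consists of the children of $\alpha$, and of $\alpha$ itself if $\alpha\in\calS$. The sets used in~\cite{SRMP} can be written as
\begin{align*}
I^+_\beta&=\{(\alpha,\beta)\in J\mid\beta\ne\max C_\alpha\},\\
O^+_\beta&=\{(\beta,\gamma)\in J\mid\gamma\succ\beta\}.
\end{align*}
In a forward pass, the update at $\beta$ gives the weight
\begin{equation}\label{eq:weights}
\omega_\alpha=\frac{1}{|O^+_\beta|+\max\{|I^+_\beta|,\,|I_\beta\setminus I^+_\beta|\}}
\end{equation}
to each parent $\alpha$ with $(\alpha,\beta)\in I^+_\beta$. Other parents get zero, and $\beta$ gets the remainder. The sets $I^-_\beta$, $O^-_\beta$ and the backward weights are obtained by reversing the order.

We need only the following property of the weights.
\begin{itemize}
\item[(L)] {\em If an update at $\beta$ gives weight zero to $\alpha\in N_\beta$, then the next update that touches $\alpha$, if there is one, is also at $\beta$.}
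\end{itemize}

\begin{proposition}\label{prop:L}
The updates of SRMP satisfy {\rm(L)}.
\end{proposition}
\begin{proof}
By symmetry, consider a forward pass. If $\omega_\alpha=0$ then $\beta=\max C_\alpha$. For a parent $\alpha$ this is the definition of $I^+_\beta$. For $\alpha=\beta$ it holds because, by~\eqref{eq:weights}, $\omega_\beta=0$ forces $O^+_\beta=\varnothing$. So the rest of the pass does not touch $\alpha$, and the next backward pass first touches it at $\beta$.
\end{proof}

\myparagraph{Implementation via messages}
Algorithm~1 of~\cite{SRMP} starts from $m=0$ and omits some computations. On visiting $\beta$ in a forward pass it does the following.
\begin{enumerate}
\item Add $\delta_\alpha$ to $m_{\alpha\beta}$ for all $(\alpha,\beta)\in I^-_\beta$.
\item With the vector $\theta_\beta$ resulting from step 1, subtract $\omega_\alpha\theta_\beta$ from $m_{\alpha\beta}$ for all $(\alpha,\beta)\in I^+_\beta$.
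\end{enumerate}
A backward pass exchanges $I^+_\beta$ and $I^-_\beta$. If step 1 ran over all of $I_\beta$, the visit would be exactly the update~\eqref{eq:update}.

\begin{proposition}\label{prop:skip}
After the first pass, $\delta_\alpha=0$ for every edge omitted in step 1. Hence all visits after the first pass are updates of the form~\eqref{eq:update}.
\end{proposition}
\begin{proof}
By symmetry, consider an edge $(\alpha,\beta)\notin I^-_\beta$ in a forward pass. Then $\beta=\min C_\alpha$, so $\alpha$ was last touched at $\beta$ in the preceding backward pass. As $\alpha$ has at least two children, $(\alpha,\beta)\in I^+_\beta$. That visit therefore applied step 1 to this edge, making $\delta_\alpha$ zero, and did not apply step 2 to it.
\end{proof}

\section{$J$-consistency and convergence properties}

\begin{definition}
A vector $\theta$ is $J$-consistent if one can choose non-empty sets $\calR_\alpha\subseteq\am{\theta_\alpha}$, $\alpha\in\calF$, so that $\pi_\beta(\calR_\alpha)=\calR_\beta$ for all $(\alpha,\beta)\in J$.
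\end{definition}

Our goal is the following result, which is Theorem~5 of~\cite{SRMP}.

\begin{theorem}[Kolmogorov]\label{th:main}
Let $\theta^t$ be the vector of SRMP after $t\ge1$ passes.
\begin{itemize}
\item[(a)] If $\theta^t$ is $J$-consistent, then $\Phi(\theta^{t'})=\Phi(\theta^t)$ for every $t'>t$.
\item[(b)] Otherwise $\Phi(\theta^{t'})>\Phi(\theta^t)$ for some $t'>t$.
\item[(c)] Every limit point $\theta^*$ of $(\theta^t)_t$ is $J$-consistent and satisfies $\Phi(\theta^*)=\lim_{t\to\infty}\Phi(\theta^t)$.
\end{itemize}
\end{theorem}

The sequence $(\Phi(\theta^t))_{t\ge1}$ is non-decreasing by Proposition~\ref{prop:skip} and Lemma~\ref{lemma:update}. So the theorem also holds for the subsequence $(\theta^{2t})_t$, that is, if a forward and a backward pass are counted as one iteration.

\begin{remark}
Limit points always exist, because the vectors $\theta^t$ are bounded. This was conjectured in~\cite[Remark~3]{SRMP}. The proof of Theorem~\ref{th:main} does not use it, and we verify it in Appendix~\ref{app:bounded}.
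\end{remark}

\subsection{Proof of Theorem~\ref{th:main}(a)}
Let $\theta$ be $J$-consistent with sets $\calR_\alpha$, and apply an update at $\beta$. For every $\alpha\in N_\beta$ we have $\calR_\beta=\pi_\beta(\calR_\alpha)\subseteq\pi_\beta(\am{\theta_\alpha})$. Hence $\varnothing\ne\calR_\beta\subseteq Z$ and $\calR_\alpha\subseteq K_\alpha$. By Lemma~\ref{lemma:update} the bound is unchanged and $K_\alpha\subseteq\am{\theta'_\alpha}$. So $\theta'$ is $J$-consistent with the same sets, and induction finishes the proof.\qed

\subsection{Proof of Theorem~\ref{th:main}(b,c)}
A {\em round} is a finite sequence of updates that includes an update at every $\beta\in\calS$. Put
\[
T=1+\sum_{\alpha\in\calF}(|\calX_\alpha|-1).
\]
Both parts follow from the next statement, proved in Section~\ref{sec:key}.

\begin{theorem}\label{th:stall}
Apply to a vector $\theta^\circ$ a sequence of $T$ rounds satisfying {\rm(L)}. If the bound does not increase, then $\theta^\circ$ is $J$-consistent.
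\end{theorem}

By Propositions~\ref{prop:L} and~\ref{prop:skip}, this applies to any $T$ consecutive passes of SRMP after the first. Part (b) follows with $t'=t+T$.

For (c), let $\theta^{t(k)}\to\theta^*$, where we may take all $t(k)$ of the same parity. Since $\Phi$ is continuous and $\Phi(\theta^t)$ is non-decreasing, $\Phi(\theta^t)\to\Phi(\theta^*)$. The $T$ passes following pass $t(k)$ consist of the same updates for every $k$. By~\eqref{eq:update}, their composition $P$ is a continuous map, so
\[
\Phi(P\theta^*)=\lim_{k\to\infty}\Phi(\theta^{t(k)+T})=\Phi(\theta^*).
\]
By Theorem~\ref{th:stall}, $\theta^*$ is $J$-consistent.\qed

\subsection{Proof of Theorem~\ref{th:stall}}\label{sec:key}
Number the updates, and let $Z^s$ and $K^s_\alpha$ be the sets~\eqref{eq:ZK} of update $s$. No update increases the bound, so these sets are non-empty and satisfy~\eqref{eq:any} and~\eqref{eq:pos}.

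\begin{lemma}\label{lemma:nested}
If updates $r<s$ both touch $\alpha$, then $K^s_\alpha\subseteq K^r_\alpha$.
\end{lemma}
\begin{proof}
Suppose not. Choose $r<s$ with $s-r$ minimal such that the inclusion fails for some factor touched by both updates, and call all such factors {\em bad}.

Let $\alpha$ be any bad factor. No update between $r$ and $s$ touches $\alpha$, since otherwise we could chain two inclusions with smaller gaps. So the vector $\theta_\alpha$ produced by update $r$ is the one read by update $s$. Let $M$ be its set of minimizers. Then $K^s_\alpha\subseteq M$, and hence $M\ne K^r_\alpha$. By~\eqref{eq:pos}, {\em every bad factor has weight zero in update $r$}.

By (L), updates $r$ and $s$ are then at the same factor $\beta$. The weights of update $r$ sum to one, so some $\gamma\in N_\beta$ is not bad. Projecting $K^s_\gamma\subseteq K^r_\gamma$ to $\beta$ gives $Z^s\subseteq Z^r$, by~\eqref{eq:proj}. Now~\eqref{eq:ZK} and~\eqref{eq:any} yield
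\begin{align*}
K^s_\alpha&=\{x_\alpha\in M\mid x_\beta\in Z^s\}\\
&\subseteq\{x_\alpha\in M\mid x_\beta\in Z^r\}=K^r_\alpha ,
\end{align*}
so $\alpha$ is not bad, a contradiction.
\end{proof}

Start with $\calR_\alpha=\am{\theta^\circ_\alpha}$, and replace $\calR_\alpha$ by $K^s_\alpha$ whenever an update $s$ touches $\alpha$. These sets stay non-empty. They never grow: this holds by~\eqref{eq:ZK} at the first touch, and by Lemma~\ref{lemma:nested} afterwards. So they change at most $T-1$ times in total, and in some round none of them changes.

Take the sets $\calR_\alpha\subseteq\am{\theta^\circ_\alpha}$ of that round. For any edge $(\alpha,\beta)\in J$ the round contains an update $s$ at $\beta$, and~\eqref{eq:proj} gives
\[
\pi_\beta(\calR_\alpha)=\pi_\beta(K^s_\alpha)=K^s_\beta=\calR_\beta .
\]
Thus $\theta^\circ$ is $J$-consistent. This proves Theorem~\ref{th:stall}, and with it Theorem~\ref{th:main}.\qed

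\begin{remark}\label{rem:R1}
Theorem~\ref{th:stall} contains Theorem~7 of~\cite{SRMP}, with a smaller $T$. That theorem assumes that $\omega_\beta>0$ whenever $\beta$ has a child (R1), and a locking rule for parents of weight zero (R2). Together these imply {\rm(L)}.

The extra generality is needed, because the weights~\eqref{eq:weights} can violate R1. Let $\alpha=\{1,2,3\}$ have children $\beta=\{1,2\}$ and $\{3\}$, let $\beta$ have children $\{1\}$ and $\{2\}$, and let $\{1\}\prec\{2\}\prec\beta\prec\{3\}$. The forward update at $\beta$ then has $\omega_\alpha=1$ and $\omega_\beta=0$. Condition {\rm(L)} covers this case.
\end{remark}

\section{Conclusions}
While its lower bound stays constant, SRMP behaves like an arc consistency algorithm on the sets of minimizers. Zero weights do not disturb this, provided that a factor of weight zero is next touched by an update at the same place. The proof uses no other property of the weights, except that in part (c) they repeat periodically. It therefore applies to any periodic schedule of updates that visits all of $\calS$ and satisfies (L). We do not address whether the sequence $(\theta^{2t})_t$ converges to a single point.

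\appendix
\section{Boundedness of the iterates}\label{app:bounded}
Boundedness is known for TRW-S~\cite{TRWS}. As in~\cite[Lemma~3.4]{VW}, we bound the entries on one side and use the invariance of $f$ for the other.

\begin{proposition}
The sequence $(\theta^t)_t$ is bounded.
\end{proposition}
\begin{proof}
Let $\Psi(\theta)=\sum_{\alpha\in\calF}\min\{0,\min\theta_\alpha\}$. The proof of Lemma~\ref{lemma:update} shows that $\min\theta'_\alpha=\omega_\alpha\min h$ and $\min h\ge\sum_{\alpha\in N_\beta}\min\theta_\alpha$. Therefore
\begin{align*}
\sum_{\alpha\in N_\beta}\min\{0,\min\theta'_\alpha\}&=\min\{0,\min h\}\\
&\ge\sum_{\alpha\in N_\beta}\min\{0,\min\theta_\alpha\},
\end{align*}
so no update decreases $\Psi$. For $t\ge1$, any sum of entries of $\theta^t$ taken from distinct factors is thus at least $\Psi(\theta^1)$. Extend $x_\alpha$ to a labeling $x$ of $V$. Since $f(x\mid\theta^t)=f(x\mid\bar\theta)$, we get
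\[
\Psi(\theta^1)\le\theta^t_\alpha(x_\alpha)\le f(x\mid\bar\theta)-\Psi(\theta^1).\qedhere
\]
\end{proof}

\end{document}
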